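# Efficient quantile regression with missing covariates when positivity fails

Claude

*Autonomous unpublished manuscript*

**Summary.** Weighting and multiply robust methods for quantile regression with covariates missing at random rest on positivity: every subject must have a chance of being a complete case. We show that positivity can be dropped when the conditional quantiles are linear across levels. Suppose that complete cases are guaranteed only when the response falls in a window, which may be arbitrarily short. Assume bounded continuous covariates, highly smooth model components, and covariate effects that vary with the level in a non-degenerate way. We prove that the coefficient is then identified at every level whose quantile plane crosses the window, and we construct a root-$n$ asymptotically normal estimator of it. The estimator uses no weights and no parametric working model. It is semiparametrically efficient when no complete cases occur outside the window and the distribution there is unrestricted. Neither the crossing nor the variation of the effects can simply be omitted. If no complete cases occur near a quantile plane, and the missing covariates have an effect at that level, no regular root-$n$ estimator exists. In a class of location–scale models with a single window, no estimator can locally improve on the rate $n^{-1/4}$.

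*Keywords*: Missing covariates; Outcome-dependent sampling; Positivity; Quantile regression; Semiparametric efficiency; Two-phase design

## 1. Introduction

Quantile regression describes how covariates act on each part of the distribution of a response (Koenker, 2005). Its use is often complicated by covariates that are recorded for only some subjects, with a probability that depends on the response. This may happen by accident or by design. For example, an expensive covariate may be measured only for subjects whose responses are extreme (Lin *et al.*, 2013). Such designs can be highly efficient (Tao *et al.*, 2020), but they give many subjects no chance of being complete cases.

Inverse probability weighting is the standard correction for missing covariates. The probability of a complete case may be modelled parametrically (Sherwood *et al.*, 2013) or estimated non-parametrically (Chen *et al.*, 2015), and augmentation improves efficiency (Robins *et al.*, 1994). Han *et al.* (2019) combined several models for this probability with several imputation models through empirical likelihood. All this theory assumes that the probability is bounded away from 0. For a population mean, probabilities that merely approach 0 can already rule out the root-$n$ rate (Khan and Tamer, 2010). Han *et al.* (2019) discussed the difficulty caused by small probabilities, and they listed the efficiency bound for quantile regression with non-identically distributed errors as an open problem.

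The known ways around positivity require strong assumptions or give weaker conclusions. Chatterjee *et al.* (2003) and Tao *et al.* (2017) allowed zero sampling probabilities, with a parametric density for the response. Bhattacharya *et al.* (1983) estimated the slope of a truncated regression with errors that are independent of the covariate. Recent work on wholly missing covariates borrows their distribution from a second population (Zhao and Deng, 2026; Zhao and Wang, 2026) or reports identified sets (Fankhauser and Peled, 2026). Censored quantile regression also uses only part of the range of the response (Powell, 1986; Portnoy, 2003), but it observes the covariates of the censored subjects. Here those covariates are what is lost.

We work with conditional quantiles that are linear across levels. Wei *et al.* (2012) and Wei and Yang (2014) used this structure for imputation, together with a model for the missing covariate. Chen *et al.* (2017) used it to gain efficiency with complete data. The main contribution of this paper is to show that it can also replace positivity.

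Call a level $\tau$ *visible* if the $\tau$th quantile plane crosses a region in which complete cases occur. For bounded continuous covariates and sufficiently smooth components, we prove the following results.

(a) Under an explicit heterogeneity condition, the coefficient at each visible level is identified and has a root-$n$ asymptotically normal estimator with a consistent variance estimator (theorems 1 and 3).

(b) We derive the efficiency bound when complete cases are confined to given intervals of the response and nothing is assumed about the distribution elsewhere. For one interval we determine exactly when the bound is finite (theorem 2). The estimator in (a) attains it.

(c) If no complete cases occur near the plane, and the missing covariates have an effect at that level, no regular root-$n$ estimator exists, even if all quantiles are linear (theorem 4).

(d) Homogeneous effects are the difficult case. With one interval, a class of location–scale models has a local minimax lower bound of order $n^{-1/4}$. Under a mild condition on the errors, this rate is attained up to a power of $n$ that vanishes as the smoothness increases (theorem 5).

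For analytic heterogeneous coefficients, an unbounded response and a continuous missingness probability, (a) and (c) give an almost exact replacement for positivity. It is enough that the probability be positive at *one point* of the quantile plane (corollary 1).

Our estimator applies a ridge version of the outer product scoring step of Berndt *et al.* (1974) to a constrained maximum likelihood estimator. Its analysis uses Riesz representers, as in Shen (1997). Rates of order $n^{-1/4}$ under singular information are familiar from parametric models (Rotnitzky *et al.*, 2000). The new ingredients are a uniqueness theorem for families of quantile planes seen through a window and a matching lower bound on the information.

Section 2 describes the method, Section 3 states the theory and Section 4 gives two examples. Section 5 discusses limitations. All proofs are in Appendix A.

## 2. The method proposed

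### 2.1. A review of weighting and the role of positivity

Let $Y$ be a continuous response that is always observed. Let $X=(X_1^{\mathrm T},X_2^{\mathrm T})^{\mathrm T}\in\mathbb R^d$, where $X_1$ is always observed and may be empty, and $X_2$ is observed when $R=1$. Write $\bar x=(1,x^{\mathrm T})^{\mathrm T}$. We observe $n$ independent copies of $(R,Y,X_1,RX_2)$ and assume missingness at random:
$$
P(R=1\mid Y,X)=\pi(Y,X_1). \tag{1}
$$
If the $\tau$th conditional quantile is $\bar X^{\mathrm T}\beta(\tau)$, the weighted estimator solves
$$
\sum_{i=1}^n \frac{R_i}{\pi(Y_i,X_{1i})}\,\bar X_i\{\tau-I(Y_i<\bar X_i^{\mathrm T}\beta)\}\approx0 .
$$
When $\pi=0$ for $Y\notin[a,b]$, this equation describes only the subpopulation with $Y\in[a,b]$.

Linearity at a single level cannot in general repair this. Suppose that $X_1$ is empty, $X$ is bounded, $Y$ has a positive continuous conditional density on $\mathbb R$, and $\bar x^{\mathrm T}\beta(\tau)$ stays inside $(a,b)$. Take any $\beta^*$ near $\beta(\tau)$ with $P(Y\le\bar X^{\mathrm T}\beta^*)=\tau$. For each $x$, move the signed conditional probability $P(Y\le\bar x^{\mathrm T}\beta^*\mid X=x)-\tau$ from below $a$ to above $b$. These amounts average to 0, so the marginal distribution of $Y$ can be preserved. The observed data are unchanged, yet the $\tau$th conditional quantile is now $\bar x^{\mathrm T}\beta^*$. We therefore use linearity across levels.

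### 2.2. Model and likelihood

Let $X$ take values in a product $\mathcal X=\mathcal X_1\times\mathcal X_2$ of compact boxes. Let $W$ be the union of *windows* $[a_j,b_j]$, where $a_1<b_1<\dots<a_J<b_J$. The components of the complement of $W$ are called *gaps*.

Fix an interval $\mathcal I=[t_-,t_+]\subset(0,1)$, an integer $s$ and a constant $M$. Let $\mathbb H=H^s(\mathcal I)^{d+1}\times H^s(\mathcal X)$ be the product of Sobolev spaces. The parameter is $\theta=(\beta,g)$, where $\beta$ is the coefficient curve and $g$ is the conditional density of $X_2$ given $X_1$. Put $D_\beta(x,t)=\bar x^{\mathrm T}\beta'(t)$. Let $\Theta$ be the convex set of $\theta$ with $\|\theta\|_{\mathbb H}\le M$ such that, throughout $\mathcal X\times\mathcal I$,
$$
\int g\,\mathrm dx_2=1,\quad g\ge M^{-1},\quad D_\beta\ge M^{-1},\quad \bar x^{\mathrm T}\beta(t_-)\le a_1-M^{-1},\quad \bar x^{\mathrm T}\beta(t_+)\ge b_J+M^{-1}.
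$$
For $y\in W$, let $F_\beta(y\mid x)$ be the solution $t$ of $\bar x^{\mathrm T}\beta(t)=y$, and let $f_\beta=\partial_yF_\beta$. The model is
$$
P(Y\le y\mid X=x)=F_\beta(y\mid x)\qquad(y\in W,\ x\in\mathcal X). \tag{2}
$$
Thus quantiles are linear wherever they fall in a window, and the distribution inside the gaps is unrestricted. Model (2) holds in particular if the $t$th conditional quantile is $\bar x^{\mathrm T}\beta(t)$ for all $t\in\mathcal I$.

For a subject with $Y\notin W$, we retain only $X_1$ and the gap that contains $Y$. Denote the resulting observation by $O$. By equation (1), its likelihood is proportional to
$$
p_\theta(O)=
\begin{cases}
g(X_2\mid X_1)f_\beta(Y\mid X), & Y\in W,\ R=1,\\[2pt]
\int g(x_2\mid X_1)f_\beta(Y\mid X_1,x_2)\,\mathrm dx_2, & Y\in W,\ R=0,\\[2pt]
\int g(x_2\mid X_1)\{F_\beta(a_{j+1}\mid X_1,x_2)-F_\beta(b_j\mid X_1,x_2)\}\,\mathrm dx_2, & b_j<Y<a_{j+1}.
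\end{cases} \tag{3}
$$
Here $b_0=-\infty$ and $a_{J+1}=\infty$, and $F_\beta$ equals 0 and 1 at these points.

Let $\mathbb H_0$ consist of the directions $v=(h,\eta)\in\mathbb H$ with $\int\eta\,\mathrm dx_2=0$. The score $S_\theta v$ is the derivative of $\log p_{\theta+\epsilon v}$ at $\epsilon=0$. To compute it, put
$$
r(x,t)=\frac{\bar x^{\mathrm T}h(t)}{D_\beta(x,t)},\qquad \chi(x,t)=\frac{\eta(x)}{g(x)}-\partial_tr(x,t). \tag{4}
$$
The derivative of $F_\beta$ is $-r(x,F_\beta)$, and the score of a complete case is $\chi\{X,F_\beta(Y\mid X)\}$. The other scores follow by differentiating under the integrals in expression (3).

### 2.3. Estimation

The method has four steps.

*Step 1*: choose windows on which $\pi$ is bounded away from 0, and form $O_1,\dots,O_n$.

*Step 2*: calculate a maximizer $\tilde\theta=(\tilde\beta,\tilde g)$ of $\sum_i\log p_\theta(O_i)$ over $\Theta$.

*Step 3*: with $\tilde S=S_{\tilde\theta}$, calculate the minimizer $\hat v=(\hat h,\hat\eta)$ over $\mathbb H_0$ of
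$$
\sum_{i=1}^n\{1-\tilde Sv(O_i)\}^2+\|v\|_{\mathbb H}^2 . \tag{5}
$$

*Step 4*: set $\hat\beta(\tau)=\tilde\beta(\tau)+\hat h(\tau)$, and define the matrix $\hat V_\tau$ by
$$
c^{\mathrm T}\hat V_\tau c=\sup_{0\ne v\in\mathbb H_0}\frac{n\{c^{\mathrm T}h(\tau)\}^2}{\sum_i\{\tilde Sv(O_i)\}^2+\|v\|^2_{\mathbb H}} . \tag{6}
$$

Step 3 is a kernel ridge regression of the constant 1 on the scores. Steps 3 and 4 therefore reduce to linear systems of order $n$.

### 2.4. Some remarks

The function $\pi$ is never estimated and need not be smooth. It may equal 1 on the windows and 0 elsewhere. If it is positive elsewhere, the method remains valid but discards some information.

The source of identification can be described briefly. In a window the data reveal the product $g f_\beta$. They therefore determine $F_\beta(y\mid x)$ up to a transformation $c_0(x)+c_1(x)F_\beta(y\mid x)$. The two unknown functions record how the subjects with covariate value $x$ are divided between the window and the two sides of it. The level sets of $F_\beta$ are planes, and a non-constant $c_0$ or $c_1$ would generally bend them. Hence $c_0$ and $c_1$ are constants. The incomplete cases then determine these two constants.

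## 3. Asymptotic results

### 3.1. Visible levels

Let $\theta_0=(\beta_0,g_0)$ be the true value, and write $F_0=F_{\beta_0}$ and $S_0=S_{\theta_0}$. Put
$$
T_j=\{F_0(y\mid x):x\in\mathcal X,\ a_j\le y\le b_j\},\qquad T=\textstyle\bigcup_jT_j .
$$
A level $\tau$ is *visible through window $j$* if $\bar x^{\mathrm T}\beta_0(\tau)\in(a_j,b_j)$ for some $x\in\mathcal X$. Equivalently, $\tau$ is interior to the interval $T_j$. We use the following conditions.

*Condition 1.* Equation (1) holds, and $\pi$ is bounded away from 0 on $W\times\mathcal X_1$.

*Condition 2.* If $X_1$ is not empty, it has a density that is bounded away from 0 on $\mathcal X_1$.

*Condition 3.* Model (2) holds with $\theta_0\in\Theta$, and $s\ge17(d+4)$.

*Condition 4.* For each $j$ there are an interior point $x^\circ$ of $\mathcal X$ and a vector $e\in\mathbb R^d$ with the following property. Put $w(t)=\big(\bar x^{\circ\mathrm T}\beta_0'(t),\ (0,e^{\mathrm T})\beta_0'(t)\big)^{\mathrm T}$. If $\ell$ is an affine function, $\Lambda$ is a $2\times2$ matrix with trace 0, and
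$$
\{\ell(t)w(t)\}'=\Lambda w(t)\qquad\text{for }F_0(a_j\mid x^\circ)<t<F_0(b_j\mid x^\circ), \tag{7}
$$
then $\ell=0$ and $\Lambda=0$.

Condition 1 places no restriction on $\pi$ outside $W$. The order of smoothness in condition 3 comes from crude interpolation bounds and has not been optimized.

Condition 4 is the heterogeneity condition. It states that five explicit functions of $t$ are linearly independent, and it has a simple geometric sufficient condition. Consider the plane curve with derivative $w$, which traces the intercept and slope of the quantile lines along one direction. If equation (7) holds with $\ell=0$ and $\Lambda\neq0$, this curve is straight. If $\ell\ne0$, then on an interval without zeros of $\ell$ its derivative with respect to $u=\int\mathrm dt/\ell$ is $\exp(u\Lambda)w_*$ for a fixed vector $w_*$. Since $\Lambda^2$ is a multiple of the identity, that piece lies on a line or a conic. Condition 4 therefore holds whenever, for one $x^\circ$ and $e$, no piece of the curve lies on a line or a conic.

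*Theorem 1.* Under conditions 1–4, if $\theta=(\beta,g)\in\Theta$ gives $O$ the same distribution as $\theta_0$, then $g=g_0$ and $\beta=\beta_0$ on $T$.

We next ask how much information the data contain. Define
$$
V_\tau(c)=\sup_{v\in\mathbb H_0}\frac{\{c^{\mathrm T}h(\tau)\}^2}{E\{(S_0v)^2\}}, \tag{8}
$$
with $0/0=0$. We say that $\beta_0$ has *location–scale form* in window $j$ if $\beta_0'(t)=q(t)\gamma$ on $T_j$ for a positive function $q$ and a fixed vector $\gamma$. We call it *degenerate* in that window if, in addition, some $u\ne0$ satisfies
$$
E\left(\frac{\bar X^{\mathrm T}u}{\bar X^{\mathrm T}\gamma}\ \Big|\ X_1\right)=0 . \tag{9}
$$
Condition 4 excludes location–scale form, as is seen by taking $\ell=0$ and $\Lambda$ nilpotent in equation (7).

Efficiency statements refer to model (2) with $\theta$ in $\Theta$ for some $M$. The distribution of $X_1$, the values of $\pi$ on $W$ and the distribution inside the gaps are all unknown.

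*Theorem 2.* Assume conditions 1–3, and let $\tau$ be visible through window $j$.

(a) If $\beta_0$ is not degenerate in window $j$, then $V_\tau(c)=c^{\mathrm T}V_\tau c$ for a finite positive definite matrix $V_\tau$. There is a unique vector $\Psi_\tau$, with components in the $L_2$-closure of $S_0\mathbb H_0$, such that $E(\Psi_\tau S_0v)=h(\tau)$ for all $v\in\mathbb H_0$. Its covariance matrix is $V_\tau$.

(b) If in addition $\pi=0$ outside $W$, then $\Psi_\tau$ is the efficient influence function and $V_\tau$ is the semiparametric efficiency bound for $\beta_0(\tau)$.

(c) If $J=1$ and $\beta_0$ is degenerate, then $V_\tau(u)=\infty$ for every $u\neq0$ satisfying equation (9).

The next theorem is the main result.

*Theorem 3.* Under conditions 1–4, for every visible $\tau$,
$$
\sqrt n\{\hat\beta(\tau)-\beta_0(\tau)\}=n^{-1/2}\sum_{i=1}^n\Psi_\tau(O_i)+o_p(1),
$$
and $\hat V_\tau\to V_\tau$ in probability. Hence $\sqrt n\{\hat\beta(\tau)-\beta_0(\tau)\}$ is asymptotically $N(0,V_\tau)$, and Wald intervals based on $\hat V_\tau$ are asymptotically valid. If $\pi=0$ outside $W$, then $\hat\beta(\tau)$ is regular and semiparametrically efficient.

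### 3.2. Levels that are not visible

Model (2) says nothing about levels outside $T$. One might hope to recover them at the root-$n$ rate by assuming linearity at all levels and using the exact responses of the incomplete cases. The next theorem shows that this is not possible.

*Theorem 4.* Suppose that equation (1) holds and that the $t$th conditional quantile is $\bar x^{\mathrm T}\beta_0(t)$ for all $t\in(0,1)$. Let $\beta_0$ be twice continuously differentiable with $D_{\beta_0}>0$, and let $g_0$ be positive and continuously differentiable on $\mathcal X$. Suppose that $\pi$ vanishes on a neighbourhood of
$$
\Pi_\tau=\{(\bar x^{\mathrm T}\beta_0(\tau),x_1):x\in\mathcal X\},
$$
and that some component of $X_2$ has a non-zero coefficient at level $\tau$. Then, in the model with linear quantiles at all levels, no regular root-$n$ estimator of $c^{\mathrm T}\beta_0(\tau)$ exists for any $c\ne0$. This remains true if $g_0$ and $\pi$ are known.

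Theorems 3 and 4 together give the following criterion.

*Corollary 1.* Assume equation (1) with $\pi$ continuous, and condition 2. Let $g_0$ be positive and infinitely differentiable on $\mathcal X$. Suppose that the $t$th conditional quantile is $\bar x^{\mathrm T}\beta_0(t)$ for all $t\in(0,1)$ and ranges over the whole real line for each $x$. Let $\beta_0$ be real analytic with $D_{\beta_0}>0$, and suppose that for some $x^\circ$ and $e$ equation (7) has only the zero solution $(\ell,\Lambda)$ on $(0,1)$.

(a) If $\pi>0$ at one point of $\Pi_\tau$, then the method of Section 2.3, applied with a suitable window and constants to the subjects with $X_1$ in a suitable box, gives a root-$n$ asymptotically normal estimator of $\beta_0(\tau)$.

(b) If $\pi=0$ on a neighbourhood of $\Pi_\tau$, and some component of $X_2$ has a non-zero coefficient at level $\tau$, then no regular root-$n$ estimator of $\beta_0(\tau)$ exists.

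### 3.3. Location–scale models

In the degenerate case, a transfer of probability between the two unobserved tails bends the quantile planes only at second order. This determines the rate. Put
$$
\alpha=\frac{2d+8}{s-d-2},
$$
which is less than $1/8$ under condition 3 and tends to 0 as $s\to\infty$.

*Theorem 5.* Assume conditions 1–3 with $J=1$. Let $\tau$ be visible, and let $\beta_0$ have location–scale form.

(a) Suppose that $\beta_0$ is degenerate, $\beta_0\in H^{s+1}(\mathcal I)^{d+1}$, and $\pi=0$ outside $W$. Then there are $c_*>0$ and a sequence $\theta_n$ in the model with $\|\theta_n-\theta_0\|_{\mathbb H}=O(n^{-1/4})$ such that, for large $n$, every estimator of $\beta(\tau)$ has error at least $c_*n^{-1/4}$ with probability at least $1/4$ under $\theta_0$ or under $\theta_n$.

(b) Suppose that $\ell^2q'/q$ is not affine on $\{F_0(y\mid x):y\in W\}$ for any $x\in\mathcal X$ and any non-zero affine $\ell$. Then the estimator of step 2 satisfies $\tilde\beta(\tau)-\beta_0(\tau)=O_p(n^{-1/4+\alpha/2})$.

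The assumption in (b) holds if $q$ is analytic on $(0,1)$ and $q'/q$ is unbounded at both ends, because $\ell$ cannot vanish at both. Normal and logistic errors are examples.

## 4. Examples

Let $X=X_2$ be uniform on $[0,6]$. Let $Y=\Phi^{-1}(U)+XU$, where $U$ is uniform on $(0,1)$ and independent of $X$, and $\Phi$ is the standard normal distribution function. Suppose that $X$ is measured only when $2.5\le Y\le3$. The coefficient curve $(\Phi^{-1}(t),t)$ contains no piece of a line or a conic, so condition 4 holds. Every level in $[0.45,0.99]$ is visible. In particular, the median regression has an efficient root-$n$ estimator, although the median line lies below the window for all $x<5$. The line at level $0.4$ stays below $2.2$, so theorem 4 applies at that level.

Now let $Y=\bar X^{\mathrm T}\beta+\varepsilon$, with $\varepsilon$ normal and independent of $X$, and let $E(X_2\mid X_1)$ be linear in $X_1$. Assume conditions 1–3, with complete cases confined to one window. Then $\bar X^{\mathrm T}\gamma$ is constant, and equation (9) holds with $\bar X^{\mathrm T}u$ equal to any component of $X_2-E(X_2\mid X_1)$. Both parts of theorem 5 apply. An analyst who does not assume homogeneity in advance faces a rate of essentially $n^{-1/4}$ in this most familiar of models.

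## 5. Discussion

Linearity across levels changes what is needed to correct for missing covariates. Under the conditions above, complete cases need not represent the whole population. They need only occur where the quantile plane of interest passes.

The results have several limitations. The assumption is stronger than linearity at one level, although Section 2.1 shows that some strengthening is needed. Accordingly, our efficiency bound is for model (2), and it is not the single-level bound. The covariates are bounded and continuous, and the required smoothness is high. The limits are pointwise in the underlying distribution, and the variance may be large for short windows or nearly homogeneous effects. We have not treated levels at the boundary of $T$, nor shown that the bound is attained in non-degenerate location–scale models.

Step 2 is a non-convex optimization, and we have not studied its numerical behaviour. A practical algorithm, and the choice of windows that minimizes $V_\tau$ for a given sampling cost, are natural next problems.

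## Appendix A

### A.1. Notation and preliminary bounds

Throughout, $C$ denotes constants that do not depend on $n$, on $\theta\in\Theta$ or on $v\in\mathbb H_0$. Write $p_0=p_{\theta_0}$, $D=D_{\beta_0}$, $m=s-d-2$ and $\kappa=d+1$, so that $\alpha=(2d+8)/m$. Let $P$ and $\mathbb P_n$ denote the true and empirical distributions of $O$.

The observation $O$ takes values in a finite disjoint union of compact boxes of dimension at most $d+1$. The boxes are of three kinds, corresponding to the lines of expression (3). The distribution of $O$ is $p_\theta\,\mathrm d\mu$, where $\mu$ is a finite measure that depends only on $\pi$ and the distribution of $X_1$. By conditions 1 and 2, $\mu$ dominates a positive multiple of Lebesgue measure on boxes of the first and third kinds. On a box of the second kind, $p_\theta$ and its derivatives are integrals over $x_2$ of the corresponding functions on a box of the first kind.

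Let $|\phi|_k$ be the $C^k$-norm over all boxes, and let $\|\phi\|$ be the $L_2(P)$-norm. For $v=(h,\eta)$, put
$$
[v]_k=\max_j\|h\|_{C^k(T_j)}+\|\eta\|_{C^k(\mathcal X)} .
$$
By Sobolev embedding, elements of $\mathbb H$ have $m+2$ bounded continuous derivatives, and $\Theta$ is compact in $C^m$. Hence $p_\theta\ge1/C$, $|p_\theta|_m\le C$ and $|S_0v|_m\le C\|v\|_{\mathbb H}$.

We use the Gagliardo–Nirenberg inequalities on boxes (Nirenberg, 1959; Adams and Fournier, 2003) in the following form. For $\phi=p_\theta-p_0$ or $\phi=S_0v$, and $k\le d+3$,
$$
|\phi|_k\le C\|\phi\|^{1-(k+d+1)/m}\,|\phi|_m^{(k+d+1)/m}. \tag{10}
$$
For $k\le l\le m$,
$$
[v]_k\le C[v]_0^{1-k/l}[v]_l^{k/l}. \tag{11}
$$
Inequality (10) is applied on boxes of the first and third kinds, and it passes to those of the second kind by integration.

Since $\kappa>(d+1)/2$, the space $H^\kappa$ on each box has a bounded reproducing kernel. The squared dual norm of $\mathbb P_n-P$ therefore has expectation $O(n^{-1})$. Thus, uniformly in $\phi$,
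$$
|(\mathbb P_n-P)\phi|\le O_p(n^{-1/2})\,|\phi|_\kappa . \tag{12}
$$

*Lemma 1.* Under conditions 1–3, for $\theta\in\Theta$, $\Delta=\theta-\theta_0$ and $k\le d+3$,
$$
|p_\theta-p_0-p_0S_0\Delta|_k\le C[\Delta]_{k+2}^2, \tag{13}
$$
$$
|S_\theta v-S_0v|_k\le C[\Delta]_{k+2}\big([v]_{k+2}+[\Delta]_0\|v\|_{\mathbb H}\big). \tag{14}
$$

*Proof.* Put $\theta_u=\theta_0+u\Delta\in\Theta$ for $0\le u\le1$, and let $F_u$ be the corresponding distribution function on $\mathcal X\times W$. We have $|\bar x^{\mathrm T}\beta_u(F_0)-y|\le C[\Delta]_0$ and $D_{\beta_u}\ge1/M$. Hence $|F_u-F_0|\le C[\Delta]_0$.

By the mean value theorem, the derivatives of $h$ of order at most $k+2$, evaluated at $F_u$, are bounded by $[v]_{k+2}+C[\Delta]_0\|v\|_{\mathbb H}$. For $v=\Delta$ this bound is at most $C[\Delta]_{k+2}$.

Now differentiate $\bar x^{\mathrm T}\beta(F_\beta)=y$ implicitly. The second derivative of $p_\theta$ at $\theta_u$ in two directions, and its derivatives of order at most $k$ in $O$, are bilinear in the two directions. They have bounded coefficients. They involve derivatives of the $h$-components up to order $k+2$, evaluated at $F_u$, and derivatives of the $\eta$-components up to order $k$. The same is true of the second derivative of $\log p_\theta$. Integration over $u$ gives both inequalities. $\square$

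*Lemma 2.* Under conditions 1–3, $|p_{\tilde\theta}-p_0|_k=O_p(n^{-1/2+\alpha})$ for $k\le d+3$. Moreover $e_n=\|p_{\tilde\theta}-p_0\|$ satisfies $e_n^{1-\alpha}=O_p(n^{-1/2+\alpha})$.

*Proof.* The likelihood ratios are bounded above and below, so $P\log(p_0/p_{\tilde\theta})\ge e_n^2/C$. Also $\mathbb P_n\log(p_{\tilde\theta}/p_0)\ge0$. Inequalities (12) and (10) give
$$
e_n^2\le O_p(n^{-1/2})\,|p_{\tilde\theta}-p_0|_\kappa\le O_p(n^{-1/2})\,e_n^{1-\alpha}.
$$
Hence $e_n=O_p(n^{-1/(2+2\alpha)})$. Now use $(1-\alpha)/(2+2\alpha)\ge1/2-\alpha$ and inequality (10). $\square$

### A.2. Proof of theorem 1

Fix a window $[a,b]$. We first derive identities that hold for every $\theta=(\beta,g)\in\Theta$. On the set where $\bar x^{\mathrm T}\beta_0(t)\in(a,b)$, define
$$
\sigma(x,t)=F_\beta\{\bar x^{\mathrm T}\beta_0(t)\mid x\}.
$$
Along a line $x=x^\circ+ze$ in the interior of $\mathcal X$, regard $\sigma$ and $D$ as functions of $(z,t)$. Subscripts $z$ and $t$ denote partial derivatives. Note that $D$ is affine in $z$.

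Put $L=\sigma_z/\sigma_t$. A level curve $t=t(z)$ of $\sigma$ satisfies $t'=-L$ and $t''=-(L_z-LL_t)$. On this curve, $\bar x^{\mathrm T}\beta_0\{t(z)\}=\bar x^{\mathrm T}\beta(\sigma)$ is affine in $z$. Its second derivative $Dt''+D_tt'^2+2D_zt'$ is therefore 0, which gives
$$
D(L_z-LL_t)=D_tL^2-2D_zL. \tag{15}
$$

Integrating the first line of expression (3) over $y$ gives
$$
F_\beta(y\mid x)=c_0(x)+c_1(x)F_0(y\mid x)+\int_a^y\frac{(p_\theta-p_0)(x,y')}{g(x)}\,\mathrm dy', \tag{16}
$$
where $c_1=g_0/g$ and $c_0=F_\beta(a\mid x)-c_1F_0(a\mid x)$. The integral $\int gc_0\,\mathrm dx_2$ is the difference between the values of $P(Y\le a\mid X_1=x_1)$ under $\theta$ and $\theta_0$. That probability is a sum of values and integrals of $p_\theta$. Hence
$$
\int gc_1\,\mathrm dx_2=1,\qquad\Big|\int gc_0\,\mathrm dx_2\Big|\le C|p_\theta-p_0|_0 . \tag{17}
$$

Now suppose that $\theta$ and $\theta_0$ give the same distribution. By continuity $p_\theta=p_0$. Then $\sigma=c_0+c_1t$ and
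$$
L=\xi_0(z)+\xi_1(z)t,\qquad \xi_i=\partial_zc_i/c_1 .
$$
We establish three facts about $\xi=(\xi_0,\xi_1)$.

*First, $\xi$ vanishes on the whole line or nowhere on it.* Near any $z$, evaluate equation (15) at two fixed admissible values of $t$. This gives $|\xi'|\le C|\xi|$. By Gronwall's inequality the zero set of $\xi$ is open, and it is also closed.

*Second, $\xi_0\xi_1'-\xi_0'\xi_1=0$.* Suppose not. Then there is a point at which both this expression and $\xi_1$ are non-zero. Near it, $L=\xi_1(t-\rho)$ with $\rho=\rho(z)$ and $\rho'\ne0$. For $t\ne\rho$, put
$$
N=1/L,\qquad K=-N_z+N_t/N,\qquad \zeta=D_z/D .
$$
Equation (15) becomes $D_t=KD+2ND_z$. Differentiate it once and twice in $z$, using $D_{zz}=0$. This yields
$$
\zeta_t=K_z+2N_z\zeta-2N\zeta^2,\qquad 2\zeta\,(K_z+N_{zz})=-K_{zz}. \tag{18}
$$

Fix $z$ at the chosen point. The $k$th $z$-derivative of $N$ is a rational function of $t$ with a pole of exact order $k+1$ at $\rho$. Since $N_t/N=-1/(t-\rho)$, we have $K_z+N_{zz}=-\rho'/(t-\rho)^2$, and $K_{zz}$ has a pole of exact order 4. By the second equation in (18), $\zeta$ agrees on an interval with a rational function that has a pole of exact order 2 at $\rho$.

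The first equation in (18) is then an identity between rational functions. Its term $N\zeta^2$ has a pole of order 5, whereas every other term has a pole of order at most 4. This is a contradiction.

*Third, $\xi(0)=0$ for the $x^\circ$ and $e$ of condition 4.* Suppose not. By the second fact, $\xi$ has constant direction near $z=0$. Thus $L=\ell(t)/k(z)$, with $\ell$ affine and non-zero. Equation (15) reduces to
$$
(\ell D)_t=2kD_z-k'D .
$$
At $z=0$ we have $w=(D,D_z)^{\mathrm T}$. The last equation and its $z$-derivative give
$$
(\ell w)'=\begin{pmatrix}-k'&2k\\-k''&k'\end{pmatrix}w ,
$$
which contradicts condition 4.

Condition 4 says that a Gram determinant is non-zero, so it also holds for all directions near $e$. The third fact then shows that the gradients of $c_0$ and $c_1$ vanish at $x^\circ$. By the first fact, $c_0$ and $c_1$ are constant along every line through $x^\circ$, and hence on $\mathcal X$.

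Expression (17) gives $c_1=1$ and $c_0=0$. Therefore $g=g_0$, and $F_\beta=F_0$ on the window. If $t$ is visible through the window, then $\bar x^{\mathrm T}\beta(t)=\bar x^{\mathrm T}\beta_0(t)$ on an open set of $x$, so $\beta(t)=\beta_0(t)$. Continuity extends this to $T_j$. Applying the argument to each window completes the proof.

### A.3. Proof of theorem 2

The proof rests on the following inequalities. The second of them is used for theorem 3.

*Lemma 3.* Assume conditions 1–3, and suppose that $\beta_0$ is not degenerate in window $j$.

(a) For $\tau$ visible through window $j$, $|h(\tau)|\le C\|S_0v\|$.

(b) $\sup_{T_j}|h|+\sup_{\mathcal X}|\eta|\le C|S_0v|_4$.

*Proof.* Take $r$ and $\chi$ from expression (4) at $\theta_0$, and put $A=\eta/g_0$. Then $\chi=A-r_t$ and $E(A\mid X_1)=0$. Let $U=\{(x,t):\bar x^{\mathrm T}\beta_0(t)\in[a_j,b_j]\}$.

For (a), put $\delta=\|S_0v\|$. Conditions 1 and 2 give $\|\chi\|_{L_2(U)}\le C\delta$. Choose $a_j<y_1<y_2<b_j$. Let $T'$ be a compact interval in the interior of $T_j$ that contains $\tau$ and all the values $F_0(y_i\mid x)$. If the direction of $\beta_0'$ is not constant on $T_j$, enlarge $T'$ so that it is not constant on $T'$.

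*Step 1: $r$ is nearly affine in $t$.* Every point of $T'$ is interior to a compact interval $\mathcal J$ such that $\mathcal B\times\mathcal J\subset U$ for some ball $\mathcal B$. For $t_1<t_2<t_3$ in $\mathcal J$, put $\omega=(t_3-t_2)/(t_3-t_1)$ and
$$
\Gamma(x)=r(x,t_2)-\omega r(x,t_1)-(1-\omega)r(x,t_3)
=\omega\int_{t_1}^{t_2}r_t\,\mathrm dt-(1-\omega)\int_{t_2}^{t_3}r_t\,\mathrm dt .
$$
For $x\in\mathcal B$, substitute $r_t=A-\chi$. The terms in $A$ cancel, so $\|\Gamma\|_{L_2(\mathcal B)}\le C\delta$.

The product $\Gamma(x)\prod_iD(x,t_i)$ is a polynomial in $x$ of degree at most 3. All norms on such polynomials are equivalent, and $D$ is bounded above and below. Hence $\sup_{\mathcal X}|\Gamma|\le C\delta$, uniformly in the $t_i$.

Taking $t_1$ and $t_3$ to be the end points of $\mathcal J$ shows that, for every $x\in\mathcal X$, the function $r(x,\cdot)$ is within $C\delta$ of an affine function on $\mathcal J$. Cover $T'$ by finitely many overlapping intervals of this type. We obtain
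$$
|r(x,t)-c_0(x)-c_1(x)t|\le C\delta\qquad\text{on }\mathcal X\times T'. \tag{19}
$$
Here $c_0+c_1t$ may be taken to interpolate $r(x,\cdot)$ at any two fixed distinct points of $T'$.

*Step 2: the form of $c_0$ and $c_1$.* Suppose first that the direction of $\beta_0'$ is not constant on $T'$. Choose $t_1<t_2<t_3$ in $T'$ with pairwise non-proportional $\beta_0'(t_i)$. Then $\Gamma$ is a linear function of $(h(t_1),h(t_2),h(t_3))$.

If $\Gamma\equiv0$, clearing denominators shows that the linear form $\bar x^{\mathrm T}\beta_0'(t_i)$ divides $\bar x^{\mathrm T}h(t_i)\prod_{l\ne i}\bar x^{\mathrm T}\beta_0'(t_l)$. It must then divide $\bar x^{\mathrm T}h(t_i)$. So on the kernel of this finite dimensional linear map, each $h(t_i)$ is a multiple of $\beta_0'(t_i)$.

By inequality (19), $\sup|\Gamma|\le C\delta$. Each $h(t_i)$ is therefore within $C\delta$ of such a multiple, and each $r(\cdot,t_i)$ is within $C\delta$ of a constant. Thus inequality (19) holds with constant $c_0$ and $c_1$.

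If instead $\beta_0'=q\gamma$ on $T_j$, the interpolant has $c_i(x)=\bar x^{\mathrm T}u_i/\bar x^{\mathrm T}\gamma$ for some vectors $u_i$.

In both cases $c_0$ and $c_1$ belong to a fixed finite dimensional space on which the map $c\mapsto E\{c(X)\mid X_1\}$ is injective. In the second case this is the assumption of non-degeneracy.

*Step 3: use of the incomplete cases.* Integrate $\chi=A-r_t$ over $t$ from $F_0(y_1\mid x)$ to $F_0(y_2\mid x)$, and apply inequality (19). This gives $\|A-c_1\|_{L_2(\mathcal X)}\le C\delta$. Since $E(A\mid X_1)=0$, injectivity yields $\sup|c_1|\le C\delta$. Hence $\|A\|_{L_2(\mathcal X)}\le C\delta$.

The derivative of $P(Y\le y_1\mid X_1)$ in the direction $v$ is
$$
E\big[A(X)F_0(y_1\mid X)-r\{X,F_0(y_1\mid X)\}\ \big|\ X_1\big].
$$
It is also a sum of values and integrals of $p_0S_0v$ over boxes of the first and third kinds. Its $L_2(\mathcal X_1)$-norm is therefore at most $C\delta$. With inequality (19), this gives $\|E(c_0\mid X_1)\|_{L_2(\mathcal X_1)}\le C\delta$, so $\sup|c_0|\le C\delta$.

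We conclude that $|r(x,\tau)|\le C\delta$ for all $x\in\mathcal X$, which proves (a).

For (b), put $\delta=|S_0v|_4$. On $U$ we have $r_{tt}=-\chi_t$. For each $t$, the function $D^3r_{tt}$ is a polynomial in $x$ of degree at most 3. For each $t\in T_j$ there is a point $(x,t)\in U$. At that point the $x$-derivatives of this polynomial up to order 3 are at most $C\delta$; at boundary points of $U$ this follows by continuity.

Hence $|r_{tt}|\le C\delta$ on $\mathcal X\times T_j$, and inequality (19) holds with $T'=T_j$. Steps 2 and 3 now apply with supremum norms in place of $L_2$-norms. They give $|r|\le C\delta$ on $\mathcal X\times T_j$ and $|A|\le C\delta$, which proves (b). $\square$

We now prove the theorem. By lemma 3(a), the map $S_0v\mapsto h(\tau)$ is well defined and bounded. The Riesz representation theorem gives $\Psi_\tau$, and $V_\tau(c)=\|c^{\mathrm T}\Psi_\tau\|^2$. This is positive for $c\ne0$, because $c^{\mathrm T}h(\tau)\ne0$ for some $h$. Part (a) follows.

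For part (b), the likelihood of the original observed data is the product of $p_\theta$ and three other factors. These are the density of $X_1$, the Bernoulli likelihood of $R$ on $W$, and the distribution of $Y$ given $X_1$ and its gap.

The four factors can be varied separately within the model. Indeed, given $X$ and the gap, we may assign $Y$ any distribution that depends only on $X_1$, and this does not affect equation (2). The scores of the three other factors are orthogonal to $S_0\mathbb H_0$, because $S_0v$ has mean 0 given $X_1$, because of equation (1), and because $S_0v$ does not depend on the position of $Y$ within a gap.

The target does not depend on those factors. Hence $\Psi_\tau$ is a gradient that lies in the tangent space, and so it is the efficient influence function (van der Vaart, 1998, section 25.3).

For part (c), extend $q$ to $\mathcal I$ as $D(x_*,t)/\bar x_*^{\mathrm T}\gamma$ for a fixed $x_*$. Take
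$$
h(t)=q(t)u,\qquad\eta=0. \tag{20}
$$
On $\mathcal X\times T$ we have $r=\bar x^{\mathrm T}u/\bar x^{\mathrm T}\gamma$, which does not depend on $t$. Thus $\chi=0$. The derivatives of the two gap probabilities are $\mp E(\bar X^{\mathrm T}u/\bar X^{\mathrm T}\gamma\mid X_1)=0$. Hence $S_0v=0$, whereas $u^{\mathrm T}h(\tau)>0$. Approximating $h$ in $C^1$ by smooth functions gives $V_\tau(u)=\infty$. This completes the proof.

### A.4. Proof of theorem 3

Put $\Delta=\tilde\theta-\theta_0$. Condition 4 makes $\beta_0$ non-degenerate in every window, so lemma 3(b) gives
$$
[v]_0\le C|S_0v|_4 . \tag{21}
$$

*The preliminary estimator.* Lemma 2, theorem 1 and the compactness of $\Theta$ imply $[\Delta]_{12}=o_p(1)$. By inequalities (21), (13) and (11),
$$
[\Delta]_0\le C|p_{\tilde\theta}-p_0|_4+C[\Delta]_6^2\le C|p_{\tilde\theta}-p_0|_4+C[\Delta]_0[\Delta]_{12}.
$$
With probability tending to 1, the last term can be absorbed into the left-hand side. Inequality (10) then gives $[\Delta]_0\le Ce_n^{1-(d+5)/m}$. Applying inequality (11) with $k=d+3$ and $l=m$, and then lemma 2, we obtain
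$$
[\Delta]_{\kappa+2}=O_p(e_n^{1-\alpha})=O_p(n^{-1/2+\alpha}). \tag{22}
$$

*The estimated information.* Define the bilinear forms
$$
B(v,v')=P(S_0v\,S_0v')+n^{-1}\langle v,v'\rangle_{\mathbb H},\qquad
\hat B(v,v')=\mathbb P_n(\tilde Sv\,\tilde Sv')+n^{-1}\langle v,v'\rangle_{\mathbb H},
$$
and put $\|v\|_n^2=B(v,v)$. All $O_p$-terms below are uniform in the directions.

Inequalities (21), (10) and (11) give
$$
[v]_{\kappa+2}\le C\|S_0v\|^{1-\alpha}\|v\|_{\mathbb H}^\alpha\le Cn^{\alpha/2}\|v\|_n .
$$
By result (22), we also have $[\Delta]_0\|v\|_{\mathbb H}=O_p(n^\alpha)\|v\|_n$. Combining these bounds with $|S_0v|_\kappa\le C[v]_{\kappa+1}$ and inequality (14) yields
$$
|S_0v|_\kappa\le Cn^\alpha\|v\|_n,\qquad|\tilde Sv-S_0v|_\kappa=O_p(n^{-1/2+2\alpha})\|v\|_n . \tag{23}
$$
Together with inequality (12), this implies
$$
|\hat B(v,v')-B(v,v')|=O_p(n^{-1/2+3\alpha})\|v\|_n\|v'\|_n . \tag{24}
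$$

*The estimated score.* Since $\int\tilde Sv\,p_{\tilde\theta}\,\mathrm d\mu=0$, results (13), (22) and (23) give
$$
P\tilde Sv=\int\tilde Sv\,(p_0-p_{\tilde\theta})\,\mathrm d\mu=-P(S_0\Delta\,S_0v)+O_p(n^{-1+3\alpha})\|v\|_n .
$$
By results (12) and (23), $(\mathbb P_n-P)(\tilde Sv-S_0v)=O_p(n^{-1+2\alpha})\|v\|_n$. The normal equations for expression (5) are $\hat B(\hat v,v)=\mathbb P_n\tilde Sv$. As $PS_0v=0$, they become
$$
\hat B(\hat v,v)=\mathbb P_nS_0v-P(S_0\Delta\,S_0v)+O_p(n^{-1+3\alpha})\|v\|_n . \tag{25}
$$
The right-hand side is $O_p(n^{-1/2+\alpha})\|v\|_n$. Taking $v=\hat v$ and using result (24) shows that $\|\hat v\|_n=O_p(n^{-1/2+\alpha})$. A second use of result (24) turns equation (25) into
$$
B(\hat v+\Delta,v)=\mathbb P_nS_0v+n^{-1}\langle\Delta,v\rangle_{\mathbb H}+O_p(n^{-1+4\alpha})\|v\|_n . \tag{26}
$$

*The choice of direction.* Fix $c$ and put $\Psi=c^{\mathrm T}\Psi_\tau$. Let $v_n$ be the non-random minimizer over $\mathbb H_0$ of
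$$
\|\Psi-S_0v\|^2+n^{-1}\|v\|^2_{\mathbb H}.
$$
Because $\Psi$ lies in the closure of $S_0\mathbb H_0$, the minimum tends to 0. Thus
$$
\|S_0v_n-\Psi\|\to0,\qquad\|v_n\|_{\mathbb H}=o(\sqrt n),\qquad\|v_n\|_n^2\to c^{\mathrm T}V_\tau c. \tag{27}
$$
The normal equations for $v_n$ are
$$
B(v_n,v)=P(\Psi S_0v)=c^{\mathrm T}h(\tau)\qquad\text{for every }v=(h,\eta)\in\mathbb H_0. \tag{28}
$$

Set $v=v_n$ in equation (26). By equation (28), the left-hand side equals $c^{\mathrm T}\{\hat\beta(\tau)-\beta_0(\tau)\}$. On the right-hand side, the first term is $\mathbb P_n\Psi+o_p(n^{-1/2})$ by expression (27) and Chebyshev's inequality. The second is $o(n^{-1/2})$, since $\|\Delta\|_{\mathbb H}\le2M$. The third is $o_p(n^{-1/2})$, since $\alpha<1/8$. This proves the expansion.

By equation (28), $\sup_v\{c^{\mathrm T}h(\tau)\}^2/B(v,v)=\|v_n\|_n^2$. Results (6), (24) and (27) then give
$$
c^{\mathrm T}\hat V_\tau c=\{1+o_p(1)\}\|v_n\|_n^2\to c^{\mathrm T}V_\tau c
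$$
in probability. Finally, an estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, lemma 25.23). This completes the proof.

### A.5. Proofs of theorem 4 and corollary 1

Let $x_k$ be a component of $x_2$ whose coefficient $\beta_{0k}$ is non-zero at $\tau$. Choose a compact interval $\mathcal J$ around $\tau$ on which $\beta_{0k}\neq0$, so short that $\pi=0$ on the compact set $\mathcal K=\bigcup_{t\in\mathcal J}\Pi_t$.

Let $h$ be smooth with support in the interior of $\mathcal J$. For small $\epsilon$, the curve $\beta_0+\epsilon h$ defines a linear quantile model. Its conditional density differs from the true one only where $F_0(y\mid x)\in\mathcal J$. The observed distribution therefore changes only through the density $f(y\mid x_1)$ on $\mathcal K$.

The true $f(y\mid x_1)$ is positive and lower semicontinuous on $\mathcal K$, so it is bounded away from 0 there. The submodel is thus differentiable in quadratic mean, with score $\dot f/f$, where
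$$
\dot f(y\mid x_1)=-\int g_0\,\partial_y\left\{\frac{\bar x^{\mathrm T}h(F_0)}{D(x,F_0)}\right\}\mathrm dx_2 .
$$
Since $\partial F_0/\partial x_k=-\beta_{0k}(F_0)\,\partial_yF_0$, we have
$$
\partial_y\{h(F_0)\}=-\beta_{0k}(F_0)^{-1}\,\partial\{h(F_0)\}/\partial x_k .
$$
Integration by parts in $x_k$ removes the derivative from $h$. It gives
$$
|\dot f(y\mid x_1)|\le C\int|h\{F_0(y\mid x)\}|\,\lambda(\mathrm dx_2),
$$
where $\lambda$ is Lebesgue measure on $\mathcal X_2$ plus surface measure on the two faces normal to the $x_k$-axis.

By the Cauchy–Schwarz inequality and the substitution $t=F_0(y\mid x)$, the Fisher information of the submodel is at most $C\int|h|^2\,\mathrm dt$. Keep $c^{\mathrm T}h(\tau)=1$ and $h$ bounded while its support shrinks to $\tau$. The information then tends to 0.

By the convolution theorem, the limit distribution of a regular root-$n$ estimator would have a normal convolution factor of arbitrarily large variance. This is impossible, as in Chamberlain (1986). Theorem 4 follows, and corollary 1(b) is a special case of it.

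For corollary 1(a), continuity provides a box $\mathcal X_1'\subset\mathcal X_1$ and a window $[a,b]$ such that $\pi$ is bounded away from 0 on $[a,b]\times\mathcal X_1'$ and $\tau$ is visible. Conditions 1–3 hold in the subpopulation with $X_1\in\mathcal X_1'$, once $\mathcal I$ and $M$ are sufficiently large.

It remains to check condition 4. On a fixed compact interval, the Gram determinant of the five functions in equation (7) is a non-zero polynomial in $(x^\circ,e)$. It is therefore non-zero for some $e$ and some $x^\circ$ interior to $\mathcal X_1'\times\mathcal X_2$. By analyticity, the five functions are then linearly independent on every interval.

Theorem 3 now applies conditionally on the number of subjects in the subpopulation. That number, divided by $n$, converges to a positive constant. This completes the proof.

### A.6. Proof of theorem 5

For part (a), take $v$ from expression (20). It belongs to $\mathbb H_0$ because $\beta_0\in H^{s+1}(\mathcal I)^{d+1}$, and $S_0v=0$. By inequality (13), with $M$ enlarged if necessary,
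$$
|p_{\theta_0+\epsilon v}-p_0|_0\le C\epsilon^2 .
$$
Keep the other factors of the observed likelihood fixed, as in Appendix A.3. The squared Hellinger distance between the two observed distributions is then at most $C\epsilon^4$.

Take $\theta_n=\theta_0+\epsilon v$, with $\epsilon$ a sufficiently small multiple of $n^{-1/4}$. The two distributions of the whole sample are within total variation distance $1/2$. The two values of $\beta(\tau)$ are a distance $\epsilon q(\tau)|u|$ apart. Le Cam's two-point argument shows that, under one of them, any estimator errs by at least half this distance with probability at least $1/4$.

For part (b), let $\theta\in\Theta$ and put $\delta=|p_\theta-p_0|_2$. We use the notation of Appendix A.2, with $e$ a co-ordinate direction. The last term in equation (16) has $C^2$-norm at most $C\delta$. The functions $c_0$ and $c_1$ are bounded in $C^2$, and $c_1$ and $\sigma_t$ are bounded away from 0. Hence $L$ is within $C\delta$ in $C^1$ of
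$$
L^0=\xi_0+\xi_1t,\qquad\xi_i=\partial_zc_i/c_1 .
$$
In location–scale form, $D_t/D=q'/q$, and $D_z/D$ does not depend on $t$. Equation (15) therefore gives
$$
(L^0)^2\,q'/q=L^0_z-L^0L^0_t+2(D_z/D)L^0+O(\delta).
$$
Apart from the remainder, the right-hand side is affine in $t$.

Consider the $L_2$-distance of $(\xi_0+\xi_1t)^2q'/q$ from the affine functions on $\{F_0(y\mid x):y\in W\}$. It is continuous in $(x,\xi)$, homogeneous of degree 2 in $\xi$, and positive for $\xi\ne0$ by assumption. By compactness it is at least $|\xi|^2/C$. Thus the gradients of $c_0$ and $c_1$ are $O(\delta^{1/2})$ uniformly on $\mathcal X$.

Expression (17) now gives $c_1=1+O(\delta^{1/2})$ and $c_0=O(\delta^{1/2})$. By equation (16), $|F_\beta-F_0|\le C\delta^{1/2}$ on $\mathcal X\times W$.

Since $\tau$ is visible, there is a ball of values $x$ with $\bar x^{\mathrm T}\beta_0(\tau)\in W$. On this ball, $|\bar x^{\mathrm T}\{\beta(\tau)-\beta_0(\tau)\}|\le C\delta^{1/2}$. Hence $|\beta(\tau)-\beta_0(\tau)|\le C\delta^{1/2}$. For $\theta=\tilde\theta$, lemma 2 gives $\delta=O_p(n^{-1/2+\alpha})$. This completes the proof.

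## References

Adams, R. A. and Fournier, J. J. F. (2003) *Sobolev Spaces*, 2nd edn. Amsterdam: Academic Press.

Berndt, E. R., Hall, B. H., Hall, R. E. and Hausman, J. A. (1974) Estimation and inference in nonlinear structural models. *Ann. Econ. Socl Measmnt*, **3**, 653–665.

Bhattacharya, P. K., Chernoff, H. and Yang, S. S. (1983) Nonparametric estimation of the slope of a truncated regression. *Ann. Statist.*, **11**, 505–514.

Chamberlain, G. (1986) Asymptotic efficiency in semi-parametric models with censoring. *J. Econometr.*, **32**, 189–218.

Chatterjee, N., Chen, Y.-H. and Breslow, N. E. (2003) A pseudoscore estimator for regression problems with two-phase sampling. *J. Am. Statist. Ass.*, **98**, 158–168.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017) Nearly semiparametric efficient estimation of quantile regression. *Preprint arXiv:1705.09599*.

Chen, X., Wan, A. T. K. and Zhou, Y. (2015) Efficient quantile regression analysis with missing observations. *J. Am. Statist. Ass.*, **110**, 723–741.

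Fankhauser, M. and Peled, G. J. (2026) Sharp identification for regressions with interval-observed and missing covariates. *Preprint arXiv:2611.03345*.

Han, P., Kong, L., Zhao, J. and Zhou, X. (2019) A general framework for quantile estimation with incomplete data. *J. R. Statist. Soc.* B, **81**, 305–333.

Khan, S. and Tamer, E. (2010) Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, **78**, 2021–2042.

Koenker, R. (2005) *Quantile Regression*. New York: Cambridge University Press.

Lin, D.-Y., Zeng, D. and Tang, Z.-Z. (2013) Quantitative trait analysis in sequencing studies under trait-dependent sampling. *Proc. Natn. Acad. Sci. USA*, **110**, 12247–12252.

Nirenberg, L. (1959) On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, **13**, 115–162.

Portnoy, S. (2003) Censored regression quantiles. *J. Am. Statist. Ass.*, **98**, 1001–1012.

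Powell, J. L. (1986) Censored regression quantiles. *J. Econometr.*, **32**, 143–155.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994) Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Ass.*, **89**, 846–866.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000) Likelihood-based inference with singular information matrix. *Bernoulli*, **6**, 243–284.

Shen, X. (1997) On methods of sieves and penalization. *Ann. Statist.*, **25**, 2555–2591.

Sherwood, B., Wang, L. and Zhou, X.-H. (2013) Weighted quantile regression for analyzing health care cost data with missing covariates. *Statist. Med.*, **32**, 4967–4979.

Tao, R., Zeng, D. and Lin, D.-Y. (2017) Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. *J. Am. Statist. Ass.*, **112**, 1468–1476.

Tao, R., Zeng, D. and Lin, D.-Y. (2020) Optimal designs of two-phase studies. *J. Am. Statist. Ass.*, **115**, 1946–1959.

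van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wei, Y., Ma, Y. and Carroll, R. J. (2012) Multiple imputation in quantile regression. *Biometrika*, **99**, 423–438.

Wei, Y. and Yang, Y. (2014) Quantile regression with covariates missing at random. *Statist. Sin.*, **24**, 1277–1299.

Zhao, H. and Deng, K. (2026) Doubly robust target inference for generalized linear regression with completely missing covariates. *Preprint arXiv:2609.24086*.

Zhao, H. and Wang, T. (2026) Augmented transfer regression learning for completely missing covariates. *Preprint arXiv:2605.04469*.
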